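# Sharp Thresholds for Two-Sample Testing with Interpoint Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many two-sample tests compare the distances within each sample with the distances between the samples. They are justified by a theorem of Maa, Pearl and Bartoszyński: under regularity conditions, including square-integrability of both densities, the three distance distributions coincide only if $P=Q$. For the Euclidean norm, a characteristic kernel makes these conditions unnecessary. For norms such as $\ell_\infty$, no continuous function of the distance is a characteristic kernel.

We determine how much regularity is needed for a general norm on $\mathbb R^d$, $d\ge4$, and what the choice of norm can cost. First, the theorem holds for every norm and every $Q$ once $\Pr(\|X-X'\|\le r)=o(r^{d-3})$ under $P$, and in particular when $P$ has a density in $L^{2d/(d+3)}$. For $\ell_\infty$ it fails if $o$ is replaced by $O$, or if the Lebesgue exponent is lowered. We also find the critical exponent of every real-analytic norm. Second, for densities bounded in $L^2$, a discrepancy $\Delta$ between the distance distributions bounds the squared Gaussian maximum mean discrepancy by $C\Delta^{3/d}$, and this order is attained. Third, a distance statistic detects separations of order $n^{-1/2}$ when $d\le5$ and $n^{-3/d}$ when $d\ge7$. For $\ell_\infty$, the latter rate is optimal in signal-to-noise ratio among all linear distance statistics.

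## 1. Introduction

Distances between observations are among the most widely used summaries of multivariate data in statistics and machine learning. In the two-sample problem, one observes independent samples from $P$ and $Q$ and must decide whether $P=Q$. A common approach fixes a norm and compares the laws of

$$\|X-X'\|,\qquad\|Y-Y'\|,\qquad\|X-Y\|,\tag{1}$$

where $X,X'\sim P$ and $Y,Y'\sim Q$ are independent. Examples include:

- (a) energy statistics (Székely and Rizzo, 2004; Baringhaus and Franz, 2004);
- (b) the maximum mean discrepancy (MMD) with a kernel that is a function of the distance (Gretton et al., 2012);
- (c) tests that compare the three mean distances or the three distribution functions (Biswas and Ghosh, 2014; Montero-Manso and Vilar, 2019).

All of these rely on the laws in (1) being different when $P\ne Q$. Two arguments for this are available.

- **Characteristic kernels.** For the $\ell_q$ norm with $1\le q\le2$, the kernel $\exp(-\|x-y\|_q^q)$ has a positive Fourier transform. It therefore separates all probability measures (Sriperumbudur et al., 2010). For $2<q\le\infty$ and $d\ge3$, however, every continuous positive definite function of the norm is constant (Misiewicz, 1989; Zastavnyi, 1993).
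- **Small distances.** Maa, Pearl and Bartoszyński (1996) recover $\int(p-q)^2$ from the behavior of (1) near zero. Apart from the discrete case, their theorem needs square-integrable densities and a Lebesgue-point condition. Betken, Marjanovic and Proksch (2025) extend it to many other distances, again under regularity conditions on the densities, and obtain quantitative rates for Hölder densities.

The second argument cannot reach densities outside $L^2$. To our knowledge, it has remained open how much regularity the conclusion needs for a general norm, and how strong it is quantitatively without smoothness. We answer both questions and derive the consequences for testing. The dimension is fixed throughout; for growing dimension, see Zhu and Shao (2021).

### 1.1 Contributions

#### 1.1.1 When do interpoint distances identify a distribution?

In Section 3 we show that $\Pr(\|X-X'\|\le r)=o(r^{d-3})$ suffices for every norm, with no assumption on $Q$. For $\ell_\infty$ we construct mutually singular $P$ and $Q$ for which this probability is $O(r^{d-3})$ and the laws in (1) are identical. The optimal replacement for square-integrability is thus membership of one density in $L^{2d/(d+3)}$. The exponent $d-3$ is also critical for every $\ell_q$ norm with $q>2$.

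#### 1.1.2 How stable is the identification?

In Section 4 we bound a weak distance between $P$ and $Q$ by the Kolmogorov discrepancy between the laws in (1). The bound assumes no smoothness. For $\ell_\infty$ it is attained up to a constant over its whole range of exponents.

#### 1.1.3 Which differences can be detected from samples?

In Section 5 we give a test for square-integrable densities that works for any norm. It has the parametric rate when $d\le5$ and the rate $n^{-3/d}$ when $d\ge7$. We then exhibit alternatives at separation of order $n^{-3/d}$ under which the mean of every linear statistic of $\ell_\infty$ distances is small compared with its standard deviation.

### 1.2 Definitions and notation

Throughout, $d\ge4$ and $\|\cdot\|$ is a norm on $\mathbb R^d$ with unit ball $K$ of volume $v_K$ and dual norm $\|\cdot\|_*$. The Euclidean norm is $|\cdot|$. Constants $c,C>0$ may depend on the norm and on fixed exponents. We write $\widehat f(\xi)=\int e^{-i\langle\xi,x\rangle}f(x)\,dx$, denote the inverse transform by $f^\vee$, and put $\widetilde f(x)=f(-x)$. Densities are identified with their measures.

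**Distance distributions.** For measures $\alpha,\beta$, let

$$F_{\alpha\beta}(r)=\iint\mathbf 1\{\|x-y\|\le r\}\,d\alpha(x)\,d\beta(y)=(\alpha*\widetilde\beta)(rK).$$

If $\mu=P-Q$, then $F_{\mu\mu}=F_{PP}+F_{QQ}-2F_{PQ}$. The discrepancy between the laws in (1) is

$$\Delta(P,Q)=\sup_{r\ge0}\big(|F_{PP}(r)-F_{PQ}(r)|+|F_{QQ}(r)-F_{PQ}(r)|\big).$$

**Distances between measures.** We use the Sobolev distance of order $-2$ and the MMD of the kernel $e^{-|x-y|^2/2}$:

$$\rho^2(P,Q)=\int\frac{|\widehat\mu(\xi)|^2}{(1+|\xi|^2)^2}\,d\xi,\qquad\gamma^2(P,Q)=(2\pi)^{-d/2}\int|\widehat\mu(\xi)|^2e^{-|\xi|^2/2}\,d\xi.$$

The formula for $\gamma$ is Corollary 4 of Sriperumbudur et al. (2010). Since $\gamma\le C\rho$, we state positive results for $\rho$ and negative results for $\gamma$. Each then holds for both distances. Supplementary results are collected in Appendix A.

## 2. A Singular Kernel for Every Norm

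A bounded positive definite function of the norm need not be available, so we allow a singularity. For $h\ge0$, define

$$\kappa_h(x)=\int_{\max(h,\|x\|)}^\infty r^{2-d}e^{-r}\,dr=\int_h^\infty r^{2-d}e^{-r}\,\mathbf 1_{rK}(x)\,dr,\qquad\kappa=\kappa_0.$$

These functions decay exponentially and satisfy

$$0\le\kappa_h(x)\le\max(h,\|x\|)^{3-d},\qquad\|\kappa-\kappa_h\|_{L^1}\le v_Kh^3/3.\tag{2}$$

It is known that $\|x\|^{-s}$ is a positive definite distribution for every norm when $d-3\le s<d$ (Gardner, Koldobsky and Schlumprecht, 1999; Koldobsky, 2005, Chapter 4). The next lemma is an integrable, quantitative form of that fact. The exponent and the use of Brunn's theorem come from those works.

**Lemma 1.** *For every $\xi$, $\ \widehat\kappa(\xi)\ge2v_K(1+\|\xi\|_*^2)^{-2}$.*

**Proof.** Let $U$ be uniform on $K$. Then

$$\widehat\kappa(\xi)=v_K\int_0^\infty r^2e^{-r}\,\mathbb E\cos(r\langle\xi,U\rangle)\,dr,$$

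which equals $2v_K$ at $\xi=0$. For $\xi\neq0$, Theorem 17 shows that $\langle\xi,U\rangle$ has an even density that is nonincreasing on $(0,\infty)$. Its law is therefore a mixture of uniform laws on intervals $[-a,a]$ with $0<a\le\|\xi\|_*$. For each of these,

$$\int_0^\infty r^2e^{-r}\,\frac{\sin ar}{ar}\,dr=\frac2{(1+a^2)^2}.\qquad\blacksquare$$

The following inequality does not require $\mathbb E\,\kappa(X-X')$ to be finite. This is what allows us to reach the exact threshold.

**Theorem 2.** *Suppose $F_{PP}(r)+F_{QQ}(r)=o(r^{d-3})$ as $r\to0$, and let $\mu=P-Q$. Then*

$$\rho^2(P,Q)\le C\liminf_{h\to0}\int_h^\infty r^{2-d}e^{-r}F_{\mu\mu}(r)\,dr.\tag{3}$$

**Proof.** Let $A=\mu*\widetilde\mu$. The integral in (3) equals $\int\kappa_h\,dA$. Fix a smooth probability density $\eta$ supported in $K$ with $\widehat\eta\ge0$, and put $\eta_h(x)=h^{-d}\eta(x/h)$. By Fourier inversion,

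$$\int\kappa*\eta_h\,dA=(2\pi)^{-d}\int\widehat\kappa(\xi)\,\widehat\eta(h\xi)\,|\widehat\mu(\xi)|^2\,d\xi.$$

By Lemma 1 and Fatou's lemma, the lower limit of this expression is at least $c\rho^2(P,Q)$. It remains to show that $\int|\kappa*\eta_h-\kappa_h|\,d|A|\to0$.

If $\|x\|\le2h$, both $\kappa*\eta_h(x)$ and $\kappa_h(x)$ are at most $Ch^{3-d}$ by (2). If $\|x\|>2h$, then $\kappa_h(x)=\kappa(x)$, and $|\kappa(x-y)-\kappa(x)|\le h(\|x\|/2)^{2-d}$ for $\|y\|\le h$. Hence

$$|\kappa*\eta_h(x)-\kappa_h(x)|\le Ch\,(h+\|x\|)^{2-d}.$$

By Lemma 16(i), the function $\omega(r)=r^{3-d}(F_{PP}+F_{QQ}+2F_{PQ})(r)$ is bounded and tends to zero as $r\to0$. Also $|A|(rK)\le r^{d-3}\omega(r)$. Therefore

$$\int h(h+\|x\|)^{2-d}\,d|A|(x)\le(d-2)\int_0^\infty\frac{u^{d-3}}{(1+u)^{d-1}}\,\omega(hu)\,du,$$

which tends to zero by dominated convergence. $\blacksquare$

## 3. Conditions for Identification

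We begin with the property to be characterized. The results of this section are summarized in Table 1 and proved in Section 3.4.

**Definition 3.** A probability measure $P$ is *identified* if $Q=P$ is the only Borel probability measure with $F_{PP}=F_{QQ}=F_{PQ}$.

| Norm | Assumption on $P$ | Identified | Reference |
|---|---|---|---|
| any | $F_{PP}(r)=o(r^{d-3})$ | Yes | Theorem 4 |
| any | density in $L^{2d/(d+3)}$ | Yes | Corollary 5 |
| $\ell_\infty$ | $F_{PP}(r)=O(r^{d-3})$ | Not always | Theorem 7 |
| $\ell_\infty$ | density in $L^m$ for all $1\le m<\frac{2d}{d+3}$ | Not always | Theorem 7 |
| any | $F_{PP}(r)=O(r^s)$, $0<s<s_*$ | Not always | Theorem 8 |
| analytic | $F_{PP}(r)=O(r^s)$, $s>s_*$ | Yes | Theorem 8 |

*Table 1: Identification by interpoint distances. The index $s_*$ of a norm is defined in Section 3.3.*

### 3.1 A sufficient condition for all norms

**Theorem 4.** *If $F_{PP}(r)=o(r^{d-3})$ as $r\to0$, then $P$ is identified.*

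**Corollary 5.** *If $P$ has a density in $L^{2d/(d+3)}(\mathbb R^d)$, then $P$ is identified.*

**Remark 6.** (a) The hypothesis of Theorem 4 concerns one of the three laws being compared. It holds whenever the lower correlation dimension $\liminf_{r\to0}\log F_{PP}(r)/\log r$ exceeds $d-3$.

(b) It covers singular measures, such as those with a bounded density on a compact $C^1$ submanifold of codimension one or two.

### 3.2 Optimality for the maximum norm

**Theorem 7.** *For the $\ell_\infty$ norm there are mutually singular $P,Q$ with $F_{PP}=F_{QQ}=F_{PQ}$ whose densities satisfy*

$$p(x)+q(x)\le C_k\,|x|^{-(d+3)/2}(1+|x|)^{-k}\quad\text{for every }k.$$

*In particular, $F_{PP}(r)\le Cr^{d-3}$, both densities lie in $L^m$ for $1\le m<2d/(d+3)$, and all moments are finite.*

Thus neither Theorem 4 nor Corollary 5 can be improved, even under moment assumptions. A classifier can separate these two distributions without error, yet every population energy statistic based on the $\ell_\infty$ distance vanishes.

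### 3.3 The critical exponent of a given norm

Define

$$s_*=\inf\{s\in(0,d):\ \|x\|^{-s}\text{ is a positive definite distribution}\}.$$

**Theorem 8.** *(i) For any norm and any $0<s<s_*$, there are mutually singular, absolutely continuous $P,Q$ with $F_{PP}=F_{QQ}=F_{PQ}$ and $F_{PP}(r)\le Cr^s$.*

*(ii) If the norm is real analytic away from the origin and $F_{PP}(r)=O(r^s)$ for some $s>s_*$, then $P$ is identified.*

By Theorem 18(i), $s_*=d-3$ for $\ell_q$ with $2<q\le\infty$. Theorems 4 and 8(i) therefore give the following.

**Corollary 9.** *For the $\ell_q$ norm with $2<q\le\infty$, the condition $F_{PP}(r)=O(r^s)$ implies identification when $s>d-3$ and does not when $s<d-3$.*

### 3.4 Proofs

**Proof (Theorem 4).** If the three functions agree, then $F_{QQ}(r)=o(r^{d-3})$ and $F_{\mu\mu}=0$. Theorem 2 gives $\rho(P,Q)=0$. Since $\widehat\mu$ is continuous, it vanishes everywhere, and $P=Q$. $\blacksquare$

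**Proof (Corollary 5).** Let $m=2d/(d+3)$ and $u=(p-L)^+$, so that $0\le p-u\le L$. Since $2/m+(d-3)/d=2$, Young's inequality gives

$$F_{PP}(r)\le2Lv_Kr^d+F_{uu}(r)\le2Lv_Kr^d+\|u\|_{L^m}^2(v_Kr^d)^{(d-3)/d}.$$

Divide by $r^{d-3}$, let $r\to0$, and then let $L\to\infty$. Theorem 4 applies. $\blacksquare$

Both counterexamples normalize the Jordan decomposition of a signed measure, as in Lemma 8 of Sriperumbudur et al. (2010). A symmetry supplies the additional equality that we need. Suppose that

$$f\in L^1\text{ is real, odd and nonzero, and }F_{ff}=0.\tag{4}$$

Let $P$ and $Q$ have densities $2f^+/\|f\|_{L^1}$ and $2f^-/\|f\|_{L^1}$. They are mutually singular. As $Q$ is the reflection of $P$, we have $F_{PP}=F_{QQ}$. Then $F_{ff}=0$ gives $F_{PQ}=F_{PP}$.

The next lemma is the main construction. The sine transform of $y\mapsto y$ is concentrated at the origin. We decompose this function into dyadic pieces and realize each piece by the distance distribution of a signed product density.

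**Lemma 10.** *For the $\ell_\infty$ norm there are nonzero, real, odd Schwartz functions $f_0,f_1,\dots$ with the following properties.*

*(i) The $\widehat f_j$ have pairwise disjoint compact supports, which for $j\ge1$ lie in $\{|\xi_1|\ge3\}$.*

*(ii) $f_{j+1}(x)=2^{j(d+3)/2}f_1(2^jx)$ for $j\ge0$.*

*(iii) There is a bounded function $\Psi\ne0$ such that, for every $J\ge0$, the sum $g_J=f_0+\dots+f_J$ satisfies*

$$F_{g_Jg_J}(r)=2^{-J(d-3)}\,\Psi(2^Jr).$$

**Proof.** For a real Schwartz function $w$ on $\mathbb R$, Parseval's identity gives

$$b_w(r):=\iint\mathbf 1\{|x-x'|\le r\}\,w(x)w(x')\,dx\,dx'=\frac1\pi\int|\widehat w(y)|^2\,\frac{\sin ry}{y}\,dy.\tag{5}$$

*Step 1: the last $d-1$ coordinates.* Let $a=1/(6(d-1))$. Choose a smooth, real, even function $\widehat v$ supported in $\{a\le|y|\le3a/2\}$ with $\int\widehat v^{\,2}=1$. Set $V(y)=\int_{|y|}^\infty\widehat v(t)^2\,dt/t$. Then $-yV'(y)=\widehat v(y)^2$, so $V$ is a smooth, even probability density. Its $(d-1)$-fold convolution power $\tau$ is supported in $[-1/4,1/4]$. Define

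$$\widehat v_j(y)=2^{-j/2}\widehat v(2^{-j}y),\qquad V_j(y)=2^{-j}V(2^{-j}y),\qquad\tau_j(y)=2^{-j}\tau(2^{-j}y).$$

The $\widehat v_j$ have disjoint supports, and $\widehat v_j^{\,2}=-yV_j'$. Integration by parts in (5) gives $b_{v_j}(r)=r\widehat V_j(r)/\pi$. Hence

$$b_{v_j}(r)^{d-1}=(r/\pi)^{d-1}\,\widehat\tau_j(r).\tag{6}$$

*Step 2: a telescoping sum.* Let $E(t)=e^{-1/t}$ for $t>0$ and $E(t)=0$ otherwise. Put

$$\chi(y)=\frac{E(25-y^2)}{E(25-y^2)+E(y^2-16)},\qquad\Lambda_j(y)=y\,\chi(2^{-j}y).$$

Thus $\chi=1$ on $[-4,4]$ and $\chi=0$ outside $(-5,5)$. Define the odd functions

$$G_0=\Lambda_0*\tau_1,\qquad G_j=\Lambda_j*\tau_{j+1}-\Lambda_{j-1}*\tau_{j-1}\quad(j\ge1).$$

Then $G_{j+1}(y)=2^jG_1(2^{-j}y)$. With $\ell=\Lambda_0*\tau_0*\tau_1\in C_c^\infty(\mathbb R)$, we have

$$\sum_{j=0}^J(G_j*\tau_j)(y)=(\Lambda_J*\tau_J*\tau_{J+1})(y)=2^J\ell(2^{-J}y).\tag{7}$$

*Step 3: square roots.* Call a smooth function $u\ge0$ on an open interval *tame* if, for all $k\ge1$ and $0<\epsilon<1$, a bound $|u^{(k)}|\le Cu^{1-\epsilon}$ holds on each compact subinterval. Positive smooth functions, $\chi$ and $1-\chi$ are tame, and so are products of tame functions. By Jensen's inequality, convolution with a compactly supported probability density preserves tameness on the correspondingly smaller interval.

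The square root of a tame function is smooth. Indeed, the chain rule shows that every derivative of $\sqrt u$ on $\{u>0\}$ is locally $O(u^{1/4})$, and $u$ vanishes to infinite order at each of its zeros.

Convolution with $\tau_j$ fixes linear functions. Comparing supports gives the following facts.

- $G_0(y)=y$ on $[-3,3]$, and $G_0=\Lambda_0*\tau_1$ is tame on $(1,\infty)$.
- On $(-7,7)$ we have $\Lambda_1*\tau_2(y)=y$, so $G_1=\big(y(1-\chi)\big)*\tau_0$ there. This function vanishes on $[-3,3]$ and is tame on $(1,7)$.
- On $(6,\infty)$ we have $G_1=\Lambda_1*\tau_2$, which is tame.

It follows that $yG_j(y)\ge0$ for all $j$, and that

$$\widehat w_j(y)=i\,\mathrm{sign}(y)\sqrt{yG_j(y)}$$

belongs to $C_c^\infty(\mathbb R)$. Near zero it equals $iy$ if $j=0$, and it vanishes on $[-3,3]$ if $j\ge1$. Each $w_j$ is a real, odd Schwartz function.

*Step 4: conclusion.* Let $f_j(x)=w_j(x_1)v_j(x_2)\cdots v_j(x_d)$. Property (i) is immediate. The scaling relations give $\widehat f_{j+1}(\xi)=2^{j}\,2^{-j(d-1)/2}\,\widehat f_1(2^{-j}\xi)$, which is (ii).

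The $\ell_\infty$ ball is a product of intervals. So (5), (6) and the evenness of $\tau_j$ give

$$F_{f_jf_j}(r)=b_{w_j}(r)\,b_{v_j}(r)^{d-1}=\pi^{-d}r^{d-1}\int(G_j*\tau_j)(y)\sin ry\,dy.$$

By (i), $f_i*\widetilde f_j=0$ for $i\ne j$. Summing over $j\le J$ and using (7) yields (iii), with

$$\Psi(r)=\pi^{-d}r^{d-1}\int\ell(y)\sin ry\,dy.$$

This function is bounded and nonzero because $\ell\in C_c^\infty$ is odd and nonzero. $\blacksquare$

**Proof (Theorem 7).** By Lemma 10(ii), for every $k$,

$$\|f_j\|_{L^1}\le C2^{-j(d-3)/2},\qquad\|f_j\|_{L^2}\le C2^{3j/2},\qquad\sum_j|f_j(x)|\le\frac{C_k}{|x|^{(d+3)/2}(1+|x|)^k}.\tag{8}$$

Since $d\ge4$, the sums $g_J$ converge in $L^1$ to an odd function $f$, which is nonzero by Lemma 10(i). By Lemma 10(iii), $F_{ff}=\lim_JF_{g_Jg_J}=0$. Hence (4) holds. The density bound follows from (8), and the bound on $F_{PP}$ from Lemma 16(iii). $\blacksquare$

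For a general norm there is no product structure. We use a slowly varying weight to turn signs of Laplace transforms into pointwise inequalities. A similar device appears in work on stochastic dominance (Pomatto, Strack and Tamuz, 2020; Mu et al., 2024).

**Proof (Theorem 8(i)).** *Step 1: test functions of both signs.* Let $\mathcal G$ consist of the functions $g$ with

$$\widehat g(\xi)=\xi_1^2|\xi|^{-2}\,\Gamma_g(\xi),$$

where $\Gamma_g\in C_c^\infty(\mathbb R^d\setminus\{0\})$ is even, nonnegative, and positive on $\{1\le|\xi|\le e\}$. These are real Schwartz functions with integral zero. Put

$$H_g(v)=\int_{\|x\|\le e^{-v}}g(x)\,dx,\qquad I_g(z)=\int H_g(v)e^{zv}\,dv.$$

The function $H_g$ is $O(e^{-dv})$ as $v\to\infty$ and decays faster than any exponential as $v\to-\infty$. So $I_g$ is continuous on $(-\infty,d)$. For $0\le z<d$ we have $I_g(z)=\int gk_z$, where $k_z=\|\cdot\|^{-z}/z$ for $z>0$ and $k_0=-\log\|\cdot\|$.

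We claim that for each $z\in[0,s]$ there are $g,u\in\mathcal G$ with $I_g(z)<0<I_u(z)$. To see this, consider $\int\theta^\vee k_z$ for even, nonnegative $\theta\in C_c^\infty$, required to vanish near the origin when $z=0$.

Some such $\theta$ gives a negative value. This follows from $z<s_*$ when $z>0$, and from Theorem 18(ii) when $z=0$. A nonzero radial $\theta$ gives a positive value, since the rotational average of $k_z$ is either a positive multiple of $|x|^{-z}$ or $-\log|x|$ plus a constant.

Now multiply $\theta$ by $1-\chi(\xi_1/\epsilon)$, with $\chi$ as in Lemma 10. The value changes by

$$-\int\chi^\vee(y)\,(\theta^\vee*k_z)(ye_1/\epsilon)\,dy.$$

This tends to zero with $\epsilon$, because $\theta^\vee*k_z$ is bounded and vanishes at infinity. For $z=0$ we use here that $\int\theta^\vee=0$. The modified $\theta$ vanishes near $\{\xi_1=0\}$, so it has the form $\xi_1^2|\xi|^{-2}\Gamma$ with $\Gamma$ smooth. Adding a small radial bump to $\Gamma$ proves the claim.

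By continuity and compactness, there are $b>0$, finitely many pairs $g_l,u_l\in\mathcal G$, and a continuous partition of unity $(\psi_l)$ on $[-b,s]$ such that $I_{g_l}<0<I_{u_l}$ on the support of $\psi_l$.

*Step 2: exact cancellation.* For $L>0$, define

$$\sigma(t)=\max(-b,\min(s,t/L)),\qquad W(t)=\exp\Big(-\int_0^t\sigma\Big),\qquad W_l=(\psi_l\circ\sigma)\,W.$$

Then $W(t)\le C_L\min(e^{-st},e^{bt})$. Set $\alpha_l=W_l*H_{u_l}$ and $\beta_l=-W_l*H_{g_l}$, and let

$$A(x)=\sum_l\int e^{dt}\big[\alpha_l(t)\,g_l(e^tx)+\beta_l(t)\,u_l(e^tx)\big]\,dt.$$

The integral converges in $L^1$. For every $v$,

$$\int_{\|x\|\le e^{-v}}A=\sum_l\big(W_l*H_{u_l}*H_{g_l}-W_l*H_{g_l}*H_{u_l}\big)(v)=0.\tag{9}$$

*Step 3: positivity.* Independently of $L$, we have $W(t-v)/W(t)\le\max(e^{sv},e^{-bv})$. Also, $\sigma$ is $1/L$-Lipschitz. Dominated convergence therefore gives, uniformly in $t$ as $L\to\infty$,

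$$\frac{\alpha_l(t)}{W(t)}=(\psi_lI_{u_l})(\sigma(t))+o(1),\qquad\frac{\beta_l(t)}{W(t)}=-(\psi_lI_{g_l})(\sigma(t))+o(1).$$

The main terms are nonnegative and bounded, and their sum over $l$ is bounded away from zero. We have $\widehat A(\xi)=\xi_1^2|\xi|^{-2}S(\xi)$, where

$$S(\xi)=\sum_l\int\big[\alpha_l(t)\,\Gamma_{g_l}(e^{-t}\xi)+\beta_l(t)\,\Gamma_{u_l}(e^{-t}\xi)\big]\,dt.$$

Only values of $t$ within a fixed distance of $\log|\xi|$ contribute. For these, $W(t)$ is comparable to $W(\log|\xi|)$, uniformly in $L$. For $\log|\xi|-1\le t\le\log|\xi|$, all the factors $\Gamma$ are bounded below. Fixing $L$ large, we obtain for every multi-index $\nu$

$$S(\xi)\ge c\,W(\log|\xi|),\qquad|\partial^\nu S(\xi)|\le C_\nu|\xi|^{-|\nu|}\,W(\log|\xi|).$$

*Step 4: the square root.* The odd function $\Phi(\xi)=i\xi_1|\xi|^{-1}\sqrt{S(\xi)}$ therefore satisfies

$$|\partial^\nu\Phi(\xi)|\le C_\nu|\xi|^{-|\nu|}\min(|\xi|^{-s/2},|\xi|^{b/2}).$$

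Split $\Phi$ with a smooth, radial, dyadic partition of unity. The inverse transform of the piece at $|\xi|\approx2^j$, $j\in\mathbb Z$, is bounded in modulus by

$$C\min(2^{-js/2},2^{jb/2})\,2^{jd}(1+2^j|x|)^{-d-1}.$$

Summing gives a real, odd, nonzero $f\in L^1$ with $\widehat f=\Phi$ and $|f(x)|\le C|x|^{s/2-d}$. Since $f*\widetilde f=A$, (9) says that $F_{ff}=0$. Now apply (4) and Lemma 16(iii). $\blacksquare$

**Proof (Theorem 8(ii)).** Choose $0<z<\min(s,d)$ such that $k=\|\cdot\|^{-z}$ is positive definite. By Lemma 19, $\widehat k>0$ almost everywhere.

Suppose $F_{PP}=F_{QQ}=F_{PQ}$, and let $A=\mu*\widetilde\mu$. Then $|A|(rK)\le4F_{PP}(r)$, so $\int k\,d|A|<\infty$. Since $F_{\mu\mu}=0$, we have $\int k\,dA=0$. With $\eta_h$ as in Theorem 2, $k*\eta_h\le Ck$, and $k*\eta_h\to k$ away from the origin. Hence

$$(2\pi)^{-d}\int\widehat k(\xi)\,\widehat\eta(h\xi)\,|\widehat\mu(\xi)|^2\,d\xi=\int k*\eta_h\,dA\longrightarrow0.$$

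Fatou's lemma gives $\widehat\mu=0$. $\blacksquare$

## 4. Distinct Distributions with Close Distance Laws

Identification alone does not say how far apart the laws in (1) must be. For the Euclidean norm, integration by parts gives $\gamma^2\le\Delta$ for all $P$ and $Q$. For a general norm the bound is weaker, even for square-integrable densities.

**Theorem 11 (Sharp stability).** *Let $d-3<s\le d$ and $\vartheta=(d-3)/s$.*

*(i) For any norm, if $F_{PP}(r)\le Mr^s$ and $F_{QQ}(r)\le Mr^s$ for all $r$, then*

$$\rho^2(P,Q)\le CM^{\vartheta}\,\Delta(P,Q)^{1-\vartheta}.$$

*(ii) For the $\ell_\infty$ norm there is a sequence of pairs satisfying these hypotheses with a fixed $M$, along which $0<\Delta\to0$ and $\gamma^2\ge c\,\Delta^{1-\vartheta}$. When $s=d$, their densities are bounded in $L^2$.*

By Lemma 16(ii), densities bounded in $L^2$ satisfy the hypotheses with $s=d$. For them, $\gamma^2\le C\Delta^{3/d}$, and this order is optimal.

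**Proof.** (i) We have $F_{\mu\mu}(r)\le\min(\Delta,2Mr^s)$. Insert this in (3) and split the integral at $r_0=(\Delta/M)^{1/s}$. If $\Delta>0$, each part is at most $C\Delta r_0^{3-d}$. If $\Delta=0$, the integral vanishes.

(ii) Let $p_0$ be the probability density proportional to $(1+|x|)^{-d-1}$. For $J\ge0$, put $h=2^{-J}$ and $\delta=c_0h^{(s-d+3)/2}$, where $c_0>0$ satisfies $c_0\sup_J\|g_J\|_{L^1}\le1$. Define

$$p=\big(1-\tfrac12\delta\|g_J\|_{L^1}\big)\,p_0+\delta g_J^+,\qquad q=\widetilde p.\tag{10}$$

These are probability densities with $p,q\ge p_0/2$ and $p-q=\delta g_J$. By (8), $\|g_J\|_{L^2}\le Ch^{-3/2}$, so they are bounded in $L^2$ when $s=d$. By (8) and Lemma 16,

$$F_{QQ}(r)=F_{PP}(r)\le C\min(1,r^d)+C\delta^2\min(r^{d-3},h^{-3}r^d)\le Cr^s.$$

The last step is checked separately for $r\ge h$ and $r\le h$.

Lemma 10(iii) gives $F_{\mu\mu}(r)=c_0^2h^s\Psi(r/h)$, so $\Delta=c_0^2h^s\sup|\Psi|$. Lemma 10(i) gives $|\widehat g_J|\ge|\widehat f_0|$. Therefore

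$$\gamma^2(P,Q)\ge c\delta^2\ge c\,h^{s-d+3}\ge c\,\Delta^{1-\vartheta}.\qquad\blacksquare\tag{11}$$

## 5. Detection Rates of Distance Statistics

We now turn to independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, with $n\ge2$.

**Definition 12.** A *linear distance statistic* has the form

$$T=\frac1{n(n-1)}\sum_{i\ne j}\big[\varphi_1(\|X_i-X_j\|)+\varphi_2(\|Y_i-Y_j\|)\big]-\frac1{n^2}\sum_{i,j}(\varphi_1+\varphi_2)(\|X_i-Y_j\|),$$

where $\varphi_1,\varphi_2$ are bounded Borel functions.

Such a statistic has mean zero when $P=Q$. The case $\varphi_1=\varphi_2$ is the unbiased MMD statistic, with no requirement of positive definiteness. Put

$$\varepsilon_n=\begin{cases}n^{-1/2},&d=4,5,\\n^{-1/2}(\log n)^{1/4},&d=6,\\n^{-3/d},&d\ge7.\end{cases}$$

**Theorem 13 (Upper bound).** *Fix any norm, $M>0$ and $\alpha\in(0,1)$. Define $T$ by $\varphi_1(\|x\|)=\varphi_2(\|x\|)=\kappa_h(x)$ with $h=n^{-2/d}$. There are constants $L,L'$, independent of $n$, such that the following holds for all densities with $\|p\|_{L^2},\|q\|_{L^2}\le M$.*

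*(i) If $P=Q$, then $\Pr(T>L'\varepsilon_n^2)\le\alpha$.*

*(ii) If $\rho(P,Q)\ge L\varepsilon_n$, then $\operatorname{Var}T\le\alpha(\mathbb ET)^2$ and $\Pr(T>L'\varepsilon_n^2)\ge1-\alpha$.*

**Theorem 14 (Lower bound).** *Let $d\ge7$ and take the $\ell_\infty$ norm. There are $M,c>0$ with the following property. For every $n\ge2$ and $\lambda\in(0,1]$, there are $P,Q$ with densities of $L^2$ norm at most $M$ such that*

$$\gamma(P,Q)\ge c\,(\lambda/n)^{3/d},$$

*while every linear distance statistic satisfies*

$$(\mathbb E_{P,Q}T)^2\le\lambda^2\min\big(\operatorname{Var}_{P,Q}T,\ \operatorname{Var}_{P,P}T\big).$$

**Remark 15.** (a) In Theorem 14 the pair is chosen before the statistic. The bound therefore applies even if $\varphi_1$ and $\varphi_2$ are tuned with full knowledge of $P$ and $Q$.

(b) The Euclidean Gaussian MMD statistic has mean $\gamma^2$ and variance $O(\gamma^2/n+1/n^2)$. For fixed $\lambda$, it detects the same pairs with probability tending to one. The loss is thus caused by the choice of norm.

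(c) Theorem 14 bounds the signal-to-noise ratio of linear statistics. It makes no claim about arbitrary functions of the full distance matrix.

### 5.1 Proofs

**Proof (Theorem 13).** Constants may now depend on $M$. Write $f=p-q$ and

$$m=\mathbb ET=(2\pi)^{-d}\int\widehat\kappa_h\,|\widehat f|^2.$$

By (2) and the exponential decay of $\kappa_h$, the norm $\|\kappa_h\|_{L^2}$ is at most $C$ for $d\le5$, $C\sqrt{\log n}$ for $d=6$, and $Ch^{3-d/2}$ for $d\ge7$. In every case,

$$h^3+n^{-1}\|\kappa_h\|_{L^2}\le C\varepsilon_n^2.$$

By (2), $\widehat\kappa_h\ge\widehat\kappa-Ch^3$. Lemma 1 and $\|f\|_{L^2}\le2M$ then give

$$m\ge c\rho^2-C\varepsilon_n^2,\qquad(2\pi)^{-d}\int|\widehat\kappa_h|\,|\widehat f|^2\le m+C\varepsilon_n^2.\tag{12}$$

Let $u=\kappa_h*f$. The linear part of the Hoeffding decomposition of $T$ has variance

$$\frac4n\big(\operatorname{Var}u(X)+\operatorname{Var}u(Y)\big)\le\frac{8M}n\|u\|_{L^4}^2.$$

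The Hausdorff–Young and Hölder inequalities give

$$\|u\|_{L^4}^2\le C\|\widehat\kappa_h\widehat f\|_{L^{4/3}}^2\le C\|\kappa_h\|_{L^2}\int|\widehat\kappa_h|\,|\widehat f|^2.$$

The differences $X-X'$, $Y-Y'$ and $X-Y$ have densities bounded by $M^2$. So the degenerate parts have total variance at most $Cn^{-2}\|\kappa_h\|_{L^2}^2$. Combining these bounds with (12), we obtain

$$\operatorname{Var}T\le C_1\varepsilon_n^2\,(|m|+C_1\varepsilon_n^2).$$

If $P=Q$, then $m=0$, and Chebyshev's inequality gives (i) with $L'=C_1/\sqrt\alpha$. If $\rho\ge L\varepsilon_n$, then $m\ge(cL^2-C)\varepsilon_n^2$. For large $L$, this gives $m\ge2L'\varepsilon_n^2$ and $4\operatorname{Var}T\le\alpha m^2$. Chebyshev's inequality now gives (ii). $\blacksquare$

**Proof (Theorem 14).** Take the pair (10) with $s=d$, so that $\delta^2=c_0^2h^3$. Let $\varphi=\varphi_1+\varphi_2$. Since $F_{PP}=F_{QQ}$,

$$2\,\mathbb E_{P,Q}T=\delta^2\int\varphi(\|z\|)\sum_{j\le J}(f_j*\widetilde f_j)(z)\,dz.$$

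By the proof of Theorem 7, the sum over all $j$ integrates every bounded Borel function of the norm to zero. We may therefore replace the low frequencies by the high ones:

$$2\,\mathbb E_{P,Q}T=\int\varphi(\|z\|)\,Z(z)\,dz,\qquad Z=-\delta^2\sum_{j>J}f_j*\widetilde f_j.$$

By Lemma 10(ii), and because $d>6$,

$$\big\|(1+|z|)^{d+1}Z\big\|_{L^2}\le C\delta^2\sum_{j>J}2^{-j(d/2-3)}\le Ch^{d/2}.\tag{13}$$

Choose a real Schwartz function $\zeta$ with $\int\zeta=1$ and $\widehat\zeta$ supported in $\{|\xi|\le1\}$. Put $R(x,y)=Z(x-y)\zeta(y)$. By Lemma 10(i), $\int Z=0$ and $Z*\zeta=0$. Thus both marginals of $R$ vanish.

Let $k(x,y)=\varphi(\|x-y\|)$, and define its centered version

$$k^\circ(x,y)=k(x,y)-\mathbb Ek(x,Y)-\mathbb Ek(X,y)+\mathbb Ek(X,Y),\qquad\varsigma^2=\mathbb E\,k^\circ(X,Y)^2.$$

Then $2\,\mathbb E_{P,Q}T=\iint kR=\iint k^\circ R$. Since $p,q\ge p_0/2$,

$$\frac1{p(x)q(y)}\le C(1+|x-y|)^{d+1}(1+|y|)^{2d+2}.$$

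The Cauchy–Schwarz inequality and (13) give

$$2\,|\mathbb E_{P,Q}T|\le\varsigma\Big(\iint\frac{R(x,y)^2}{p(x)q(y)}\,dx\,dy\Big)^{1/2}\le C\varsigma h^{d/2}.$$

The statistic $T$ is the sum of $-n^{-2}\sum_{i,j}k^\circ(X_i,Y_j)$, a function of the first sample, and a function of the second sample. The first term has variance $\varsigma^2/n^2$ and is uncorrelated with the other two. Hence

$$|\mathbb E_{P,Q}T|\le C_2\,nh^{d/2}\sqrt{\operatorname{Var}_{P,Q}T}.$$

Centering $k$ under $P\otimes P$ instead gives the same inequality with $\operatorname{Var}_{P,P}T$.

Take the least $J\ge0$ with $C_2nh^{d/2}\le\lambda$. Then $h\ge c(\lambda/n)^{2/d}$, and (11) gives $\gamma(P,Q)\ge ch^{3/2}\ge c(\lambda/n)^{3/d}$. $\blacksquare$

## 6. Conclusion and Discussion

We have found the sharp small-distance and integrability conditions under which interpoint distances identify a distribution in every norm. We have also found the optimal stability exponent and, for $d\ge7$, the optimal signal-to-noise rate of linear distance statistics. The positive results come from a kernel with a singularity of order $d-3$, which is available for every norm. For the cube, Lemma 10 moves all evidence of a low-frequency difference into arbitrarily short distances, at exactly the cost that this singularity allows.

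Three questions remain. We do not know whether analyticity can be removed from Theorem 8(ii), or whether the logarithm at $d=6$ is needed. Finally, Lemma 1 uses convexity, so our positive results do not cover the nonconvex or non-translation-invariant dissimilarities admitted by Maa et al. (1996) and Betken et al. (2025). We have not determined their thresholds.

## Appendix A. Supplementary Results

**Lemma 16.** *(i) For finite nonnegative measures, $F_{\alpha\beta}(r)\le C\big(F_{\alpha\alpha}(r)+F_{\beta\beta}(r)\big)$ for all $r>0$.*

*(ii) If $0\le u\in L^2$, then $F_{uu}(r)\le v_K\|u\|_{L^2}^2\,r^d$.*

*(iii) If $0\le u(x)\le|x|^{s/2-d}$ with $0<s<d$, then $F_{uu}(r)\le Cr^s$.*

**Proof.** (i) Partition $\mathbb R^d$ into a grid of cubes of diameter $r$ in the given norm. Each cube is within distance $r$ of a bounded number of others. Using $2ab\le a^2+b^2$, we get $F_{\alpha\beta}(r)\le C\sum_I(\alpha(I)^2+\beta(I)^2)$, where $I$ runs over the cubes. The sum is at most $F_{\alpha\alpha}(r)+F_{\beta\beta}(r)$.

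(ii) The function $u*\widetilde u$ is bounded by $\|u\|_{L^2}^2$.

(iii) For $u=|x|^{s/2-d}$, scaling gives $F_{uu}(r)=r^sF_{uu}(1)$. The last factor is finite because $u$ is locally integrable and is square-integrable outside the unit ball. $\blacksquare$

The next result is classical; see Koldobsky (2005, Chapter 2).

**Theorem 17 (Brunn).** *If $K$ is an origin-symmetric convex body and $\xi\ne0$, then $t\mapsto\mathrm{vol}_{d-1}\{x\in K:\langle\xi,x\rangle=t\}$ is even and nonincreasing on $[0,\infty)$.*

Part (i) below is from Koldobsky (1999, Theorems 3 and 4 of the arXiv version). Part (ii) combines Theorems 3.1 and 6.3 of Kalton et al. (2007) with Theorem 1 of Koldobsky (1999).

**Theorem 18.** *(i) For $2<q\le\infty$ and $0<s<d$, the distribution $\|x\|_q^{-s}$ is positive definite if and only if $s\ge d-3$.*

*(ii) If the Fourier transform of $-\log\|x\|$ is nonnegative away from the origin, then $\|x\|^{-s}$ is positive definite for all $0<s<d$.*

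**Lemma 19.** *If the norm is real analytic away from the origin and $0<z<d$, then the Fourier transform of $\|x\|^{-z}$ is a locally integrable function that is nonzero almost everywhere.*

**Proof.** Let $Y_k$ be a spherical harmonic of degree $k$. The transform of $|x|^{-z}Y_k(x/|x|)$ is $c_k|\xi|^{z-d}Y_k(\xi/|\xi|)$, where $|c_k|$ is proportional to $\Gamma(\frac{k+d-z}2)/\Gamma(\frac{k+z}2)$ (Stein and Weiss, 1971, Chapter IV). These factors are nonzero and grow at most polynomially. A function on the sphere is real analytic exactly when its harmonic components decay geometrically (Seeley, 1969). The transform is therefore $|\xi|^{z-d}$ times a nonzero analytic function of $\xi/|\xi|$, and the zero set of such a function is null. $\blacksquare$
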